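\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[mathscr]{eucal}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
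\title[A rank one obstruction to the Luk\'acs--Olkin--Rubin theorem]{A sharp rank one obstruction to the Luk\'acs--Olkin--Rubin theorem on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent, with strictly positive densities on an irreducible symmetric cone of rank at least two. Let $V$ be their sum and $U=V^{-1/2}XV^{-1/2}$ their quotient. We construct non-Wishart pairs for which each diagonal entry of $U$, in every Jordan frame, is independent of $V$. We prove that this independence holds exactly when the Laplace transforms of $X$ and $Y$ are negative powers of one linear combination of minors, and our examples contain an open set of such combinations. The obstruction is sharp: if any one further linear statistic of $U$, of rank at least two, is independent of $V$, then $X$ and $Y$ are Wishart.
\end{abstract}

\maketitle

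\section{Introduction and preliminaries}

This paper exhibits a limit to how far the independence hypothesis of the Luk\'acs--Olkin--Rubin theorem can be weakened. Luk\'acs \cite{Luk55} showed that two independent, positive, non-degenerate random variables whose sum is independent of their ratio have gamma laws with a common scale. For random variables in an irreducible symmetric cone $\V$, lying in a Jordan algebra $\EE$, one puts
\begin{equation}\label{UV}
V=X+Y,\qquad U=\PP\big(V^{-1/2}\big)X .
\end{equation}
For matrices this means $U=V^{-1/2}XV^{-1/2}$. Our starting point is the following result of \cite{Gse13}.

\begin{thm}[Gselmann]\label{Tsource}
Suppose that $\V$ has rank greater than two and that $X$ and $Y$ are independent, with strictly positive measurable densities on $\V$. If $U$ is independent of $V$, then $X$ and $Y$ have Wishart laws with a common scale parameter.
\end{thm}

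The first theorems of this kind, by Olkin--Rubin \cite{OlkRub62} and Casalis--Letac \cite{CasLet96}, require the law of $U$ to be rotation invariant. Bobecka--Weso{\l}owski \cite{BobWes02} replaced invariance by positive smooth densities, and Ko{\l}odziejek \cite{Kol13,Kol16} by positive continuous ones, the latter paper covering every irreducible cone. All these results assume that the whole of $U$ is independent of $V$. In terms of the set
\[
\I(X,Y)=\left\{b\in\EE\,\vert\, \ip bU \text{ is independent of } V\right\},
\]
they assume $\I(X,Y)=\EE$.

The natural candidate for a smaller sufficient set is the set $\R$ of elements of rank at most one. It spans $\EE$, and for real symmetric matrices it corresponds to the quadratic forms $z^{T}Uz$, which determine $U$. We prove the following for strictly positive densities and every rank $r\geq2$.
\begin{enumerate}[(1)]
\item The inclusion $\R\subset\I(X,Y)$ holds if and only if the Laplace transforms of $X$ and $Y$ are $F^{-p}$ and $F^{-q}$, where $F$ is a linear combination of minors (Theorem \ref{Tgeneral}).
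\item For all shape parameters $p,q$ of absolutely continuous Wishart laws, the polynomials $F$ that occur contain an open subset of all such combinations with $F(0)=1$ (Theorem \ref{Texamples}). For real $r\times r$ matrices this gives a family of counterexamples with $\frac1{r+2}\binom{2r+2}{r+1}-1$ parameters, against $r(r+1)/2$ for the Wishart pairs with the same shapes.
\item If $\I(X,Y)$ contains $\R$ and any one element outside $\R$, then $X$ and $Y$ are Wishart (Theorem \ref{Tmain}).
\end{enumerate}
Thus $\R$ is a maximal set of directions that fails to characterize the Wishart law. Statement (3) contains Theorem \ref{Tsource}, which is not used in the proofs.

The closest earlier work concerns regressions. Letac--Massam \cite{LetMas98} characterized Wishart laws by $\Ex(X|V)=\alpha V$ together with $\Ex(Q(X)|V)=\kappa_iQ(V)$ for $Q$ in two complementary spaces $\mathscr Q_1,\mathscr Q_2$ of quadratic forms; see also \cite{LetWes10}. Letac--Weso{\l}owski \cite{LetWes08} treated a single space of codimension one, and found Laplace transforms that are negative powers of quadratic polynomials. When $r=2$ the space $\mathscr Q_1$ has codimension one, so our laws of rank two belong to their class. For $r>2$, the case of Theorem \ref{Tsource}, the codimension is larger and our polynomials have degree $r$. In every rank, our hypothesis allows the law of $\ip cU$ to depend on $c$, and a substantial part of the proof is needed to reach regression equations of their type.

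Two other results are related. Mitra \cite{Mit69} showed that a random matrix whose quadratic forms all have scaled chi-square laws need not be Wishart. The diagonals of our random variables have multivariate gamma laws in the sense of Bernardoff \cite{Ber06}.

\subsection{Euclidean Jordan algebras}

The facts in this subsection are standard, see Faraut--Kor\'anyi \cite{FarKor94}. Throughout, $\EE$ is a simple Euclidean Jordan algebra with unit $e$, rank $r\geq 2$, dimension $n=r+dr(r-1)/2$ and inner product $\ip xy=\tr(xy)$. Its open cone is $\V$ and its quadratic representation is $\PP(x)y=2x(xy)-x^2y$. The Lorentz cones and the exceptional cone are included. We write $\J$ for the set of primitive idempotents and put
\[
\R=\{tc\,\vert\, t\in\mathbb R,\ c\in\J\},\qquad
\mathscr D=\{u\in\V\,\vert\, e-u\in\V\},\qquad
p_0=\frac nr-1=\frac{d(r-1)}2 .
\]

Let $G$ be the identity component of the linear automorphism group of $\V$. It contains the self-adjoint maps $\PP(w)$, $w\in\V$, it preserves $\R$, and each of its elements multiplies the irreducible polynomial $\det$ by a constant. The stabilizer $K$ of $e$ in $G$ is a compact connected group of algebra automorphisms, which acts transitively on Jordan frames.

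A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition $\EE=\bigoplus_{i\leq j}\EE_{ij}$. The components of $x$ are denoted by $x_{ij}=x_{ji}$. The map $\PP(\sum a_ic_i)$ acts on $\EE_{ij}$ as multiplication by $a_ia_j$, and $zz'=\frac12\ip z{z'}(c_1+c_2)$ for $z,z'\in\EE_{12}$. We put $e_k=c_1+\dots+c_k$ and $\pi_k=\PP(e_k)$. The principal minor $\Delta_k(x)$ is the determinant of $\pi_kx$ in the subalgebra $\pi_k\EE$. In particular,
\[
\Delta_2(x)=\ip{c_1}x\ip{c_2}x-\tfrac12\|x_{12}\|^2 .
\]

The set $\J$ is a compact connected manifold. Every tangent vector $h$ at $c_1\in\J$ with $\|h\|^2=2$ lies in $\EE_{12}$ for a suitable frame beginning with $c_1$. It is the velocity at $\varphi=0$ of the curve
\begin{equation}\label{curve}
c(\varphi)=\cos^2\varphi\; c_1+\sin\varphi\cos\varphi\; h+\sin^2\varphi\; c_2\in\J .
\end{equation}

For $b\in\V$ we define the polynomial $D_b(\theta)=\det(b)\det(b^{-1}+\theta)$. For $b,\theta\in\V$ one has
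\begin{equation}\label{Hua}
D_b(\theta)=\det(\theta)\det(\theta^{-1}+b),\qquad
(\theta^{-1}+b)^{-1}=b^{-1}-\PP(b^{-1})(\theta+b^{-1})^{-1}.
\end{equation}
Laplace transforms are written $L_X(\theta)=\Ex\exp(-\ip\theta X)$. For $p>p_0$ and $a\in\V$, the \emph{Wishart law} $\gamma_{p,a}$ has density proportional to $\det(x)^{p-n/r}\exp(-\ip ax)$ on $\V$, and its Laplace transform is $D_{a^{-1}}^{-p}$. By Gindikin's theorem \cite[Sections VII.2 and VII.3]{FarKor94}, $\det^{-p}$ is the Laplace transform of an absolutely continuous positive measure only if $p>p_0$.

\begin{defin}
We call $(X,Y)$ a \emph{positive pair} if $X$ and $Y$ are independent $\V$-valued random variables with strictly positive Lebesgue measurable densities $f_X,f_Y$ on $\V$. The variables $U$ and $V$ are then always given by \eqref{UV}.
\end{defin}

For a positive pair, $(U,V)$ has on $\mathscr D\times\V$ the density
\begin{equation}\label{joint}
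\det(v)^{n/r}\,f_X\big(\PP(v^{1/2})u\big)\,f_Y\big(\PP(v^{1/2})(e-u)\big).
\end{equation}
It follows that $U$ and $V$ are independent when $X\sim\gamma_{p,a}$ and $Y\sim\gamma_{q,a}$.

If $X,Y$ are any independent random variables in $\overline\V$ with sum $V$, and $L_V(\theta)<\infty$, then $\mathsf P_\theta$ denotes the probability with density $\exp(-\ip\theta V)/L_V(\theta)$ with respect to the original one. We write $\Ex_\theta$ and $\Cov_\theta$ accordingly. Under $\mathsf P_\theta$ the variables $X$ and $Y$ remain independent, and their conditional law given $V$ is unchanged.

\subsection{Prerequisites on polynomials and Laplace transforms}

For integers $m_1\geq\dots\geq m_r\geq0$ put $\m=(m_1,\dots,m_r)$, $|\m|=\sum m_i$ and
\[
\Delta_\m=\Delta_1^{m_1-m_2}\Delta_2^{m_2-m_3}\cdots\Delta_r^{m_r},\qquad
(p)_\m=\prod_{i=1}^r\prod_{j=0}^{m_i-1}\Big(p-\frac{(i-1)d}2+j\Big).
\]
Let $\mathscr P_\m$ be the linear span of the polynomials $\Delta_\m\circ g$, $g\in G$. The Fischer norm of a polynomial is given, in orthonormal coordinates, by $\|\sum h_\alpha x^\alpha\|_F^2=\sum\alpha!\,|h_\alpha|^2$.

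\begin{thm}[{\cite[Lemma XI.2.3, Theorem XI.2.4, Proposition XII.1.3]{FarKor94}}]\label{TFK}
The spaces $\mathscr P_\m$ are irreducible and pairwise inequivalent under $G$. They are orthogonal for the Fischer norm, and their sum is the space of all polynomials on $\EE$. For $P\in\mathscr P_\m$, $p>p_0$ and $\theta\in\V$,
\begin{equation}\label{Lap}
\int_\V \exp(-\ip\theta x)P(x)\det(x)^{p-n/r}dx=\Gamma_\V(p)\,(p)_\m\det(\theta)^{-p}P(\theta^{-1}),
\end{equation}
where $\Gamma_\V$ is the gamma function of the cone. The components of $\exp(\tr x)$ in the spaces $\mathscr P_\m$ are positive on $\V$.
\end{thm}

\begin{defin}
Let $\M_k$ be the real span of the polynomials $\Delta_k\circ g$, $g\in G$, where $\Delta_0=1$. The elements of $\M=\M_0\oplus\dots\oplus\M_r$ are called \emph{linear combinations of minors}. We put $N=\dim\M-1$.
\end{defin}

Thus $\M_k$ corresponds to $\m=(1,\dots,1,0,\dots,0)$ with $k$ ones. The space $\M_1$ consists of the linear forms, and $\M_r=\mathbb R\det$. Since $\det(x)\Delta_k(x^{-1})$ is the minor of order $r-k$ for the reversed frame \cite[Proposition VII.1.5]{FarKor94}, the map
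\begin{equation}\label{inversion}
P\longmapsto \det(x)P(x^{-1})\quad\text{sends $\M_k$ onto $\M_{r-k}$.}
\end{equation}
Hence $N=n+1$ if $r=2$, and $N=2n+1$ if $r=3$. For real symmetric matrices $\M$ is spanned by the ordinary minors, and its dimension is the Catalan number $\frac1{r+2}\binom{2r+2}{r+1}$. For complex Hermitian matrices the dimension is $\binom{2r}r$.

For real symmetric matrices the next lemma is the classical description of null Lagrangians depending on a Hessian, see Ball--Currie--Olver \cite{BCO81}. We write $\partial_b$ for the derivative in the direction $b$.

\begin{lemma}\label{Lminors}
A smooth function $F\colon\V\to\mathbb R$ satisfies $\partial_c^2F=0$ for all $c\in\J$ if and only if it is the restriction of an element of $\M$. In particular, $\M$ is invariant under translations.
\end{lemma}

\begin{proof}
Let $F$ be a solution and let $b=\sum\lambda_ic_i$ be the spectral decomposition of an element of $\EE$. Each term in the expansion of $\partial_b^{r+1}F$ contains some $\partial_{c_i}^2$, so $\partial_b^{r+1}F=0$. Therefore $F$ is a polynomial. The solutions form a $G$-invariant space, which by Theorem \ref{TFK} is the sum of those $\mathscr P_\m$ for which $\Delta_\m$ is a solution. Since $\Delta_\m(e+tc_1)=(1+t)^{m_1}$, this requires $m_1\leq1$.

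Conversely, for $x\in\V$ and $b\in\R$ the function $\det(x+tb)=\det(x)\det(e+t\,\PP(x^{-1/2})b)$ is affine in $t$. The map $\pi_k$ is a limit of elements of $G$, so $\pi_kb\in\R$. The same computation in $\pi_k\EE$ now shows that $\Delta_k$ is a solution.
\end{proof}

We will also use the non-central Wishart densities. They are the transition densities of Wishart processes, see \cite{Bru91,May17}.

\begin{lemma}\label{Lkernel}
For $p>p_0$ and $b\in\V$ there is a strictly positive measurable function $k_{p,b}$ on $\V\times\V$ such that
\[
\int_\V \exp(-\ip\theta x)\,k_{p,b}(y,x)\,dx=D_b(\theta)^{-p}\exp\big(-\ip y{(\theta^{-1}+b)^{-1}}\big)\qquad(y,\theta\in\V).
\]
\end{lemma}

\begin{proof}
Let $z=\PP(b^{-1})y$. By Theorem \ref{TFK}, the components of $\exp\ip zx=\exp\tr(\PP(z^{1/2})x)$ are positive on $\V$. By \eqref{Lap} and monotone convergence, $\det(\theta)^{-p}\exp\ip z{\theta^{-1}}$ is the Laplace transform of a strictly positive function. It remains to replace $\theta$ by $\theta+b^{-1}$, multiply by $\det(b)^{-p}\exp(-\ip y{b^{-1}})$ and apply \eqref{Hua}.
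\end{proof}

\section{The rank one regression equations}

In this section we study the positive pairs for which
\begin{equation}\label{R}
\Ex\big(\ip cU\,\big\vert\,V\big)=\Ex\ip cU,\qquad
\Ex\big(\ip cU^2\,\big\vert\,V\big)=\Ex\ip cU^2\qquad(c\in\J).
\end{equation}
We first find the form of the general solution. Then we construct solutions that are not Wishart, and finally we describe the densities near the vertex of the cone.

\subsection{The general solution}

Let $(X,Y)$ be a positive pair satisfying \eqref{R}, and put
\[
M_1(b)=\Ex\ip bU,\qquad M_2(b,b')=\Ex\big(\ip bU\ip{b'}U\big)\qquad(b,b'\in\EE).
\]
Let $M_1^v$ and $M_2^v$ be the same forms computed from the conditional law of $U$ given $V=v$. We apply \eqref{R} to a countable dense subset of $\J$ and use continuity. This shows that, for almost every $v$, we have $M_1^v=M_1$ and $M_2^v(b,b)=M_2(b,b)$ for all $b\in\R$. Taking $b=g\,c(\varphi)$ and differentiating, we get for the same $v$, with the notation of \eqref{curve},
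\begin{equation}\label{polar}
M_2^v(gc_1,gh)=M_2(gc_1,gh)\qquad(g\in G).
\end{equation}
Since $U$ has a density on $\mathscr D$ and $\J$ is compact, there is $\delta>0$ such that
\begin{equation}\label{delta}
M_1(c)-M_2(c,c)\geq\delta,\qquad M_2(c,c)-M_1(c)^2\geq\delta\qquad(c\in\J).
\end{equation}
In particular, $\delta\leq M_1(c)\leq1-\delta$. Finally, if $b\in\overline\V$ has rank one, then
\begin{equation}\label{ratio}
\frac{\ip bX}{\ip bV}=\ip{c_V}U,\qquad\text{where}\quad c_V=\frac{\PP(V^{1/2})b}{\ip bV}\in\J .
\end{equation}

\begin{lemma}\label{Lmeans}
Let $(X,Y)$ be a positive pair satisfying \eqref{R}.
\begin{enumerate}[(i)]
\item If $L_V(\theta)<\infty$ and $b\in\overline\V$ has rank one, then
\[
\Ex_\theta\ip bV^k\leq k!\,(2/\delta)^{k-1}\big(\Ex_\theta\ip bV\big)^k\qquad(k\geq1).
\]
\item For every $m\in\V$ there is $\theta\in\EE$ with $L_V(\theta)<\infty$ and $\Ex_\theta V=m$.
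\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\xi=\ip bX$, $\eta=\ip bY$, $S=\xi+\eta$, $R=\xi/S$ and $a_k=\Ex_\theta S^k/k!$. We may assume that $a_1<\infty$. For $k\geq2$,
\[
\sum_{j=1}^{k-1}\binom kj\xi^j\eta^{k-j}=S^k\big(1-R^k-(1-R)^k\big)\geq2S^kR(1-R).
\]
By \eqref{delta} and \eqref{ratio} we have $\Ex(R(1-R)|V)\geq\delta$. As $\xi$ and $\eta$ are independent, it follows that $2\delta a_k\leq\sum_{j=1}^{k-1}a_ja_{k-j}$. By induction, $a_k$ is at most $(2\delta)^{1-k}a_1^k$ times the Catalan number $\frac1k\binom{2k-2}{k-1}\leq4^{k-1}$.

(ii) The function $\psi(\theta)=\Ex\exp(-\ip\theta{V-m})$, with values in $]0,+\infty]$, is lower semicontinuous. It tends to infinity with $\|\theta\|$, because $V$ has a positive density near $m$. Hence it attains a finite minimum at some $\theta$. The inequality $\psi(\theta+te)\geq\psi(\theta)$ reads $\Ex_\theta\exp(-t\tr V)\geq\exp(-t\tr m)$. Letting $t\downarrow0$ we obtain $\Ex_\theta\tr V\leq\tr m$. By (i), applied to the elements of a frame, $\tr V$ has a finite exponential moment under $\mathsf P_\theta$. Since $\|V\|\leq\tr V$, the function $\psi$ is finite and smooth near $\theta$. The equation $\nabla\psi(\theta)=0$ is the assertion.
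\end{proof}

The next lemma expresses the fact that the square root of a very anisotropic element behaves like its Cholesky factor.

\begin{lemma}\label{Lroot}
Fix a Jordan frame and $h\in\EE_{12}$. For $0<\eps<1$ and $v\in\V$ let
\[
g_\eps=\PP\big(c_1+\eps c_2+\eps^2(c_3+\dots+c_r)\big),\qquad w=(g_\eps v)^{1/2}.
\]
Then, with constants independent of $\eps$ and $v$,
\begin{align*}
\PP(w)g_\eps^{-1}c_1&=\ip{c_1}v\,c_1+O\big(\sqrt\eps\,\tr v\big),\\
\PP(w)g_\eps^{-1}h&=\ip hv\,c_1+\sqrt{\Delta_2(v)}\;h+O\big(\sqrt\eps\,\tr v\big).
\end{align*}
\end{lemma}

\begin{proof}
By homogeneity we may assume that $\tr v=1$. We have
\begin{equation}\label{rows}
\|w_{ii}\|^2+\frac12\sum_{j\neq i}\|w_{ij}\|^2=\ip{c_i}{w^2}=\ip{c_i}{g_\eps v}.
\end{equation}
The right hand side is at most $1$ for $i=1$, at most $\eps^2$ for $i=2$ and at most $\eps^4$ for $i\geq3$. Therefore
\[
w=\lambda c_1+\eps y+O(\eps^2),\qquad y=z+\mu c_2,
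\]
where $\lambda,\mu\geq0$ and $z\in\EE_{12}$ are bounded, and the remainder lies in the spaces $\EE_{ij}$ with $j\geq3$. From $w^2=g_\eps v$ and \eqref{rows} we get
\[
\ip{c_1}v=\lambda^2+O(\eps),\qquad v_{12}=\lambda z+O(\eps),\qquad \ip{c_2}v=\mu^2+\tfrac12\|z\|^2+O(\eps).
\]
Thus $\Delta_2(v)=\lambda^2\mu^2+O(\eps)$, and so $\lambda\mu=\sqrt{\Delta_2(v)}+O(\sqrt\eps)$.

Now $g_\eps^{-1}c_1=c_1$ and $\PP(w)c_1=\lambda^2c_1+O(\eps)$, which gives the first formula. Further, $g_\eps^{-1}h=h/\eps$ and $\PP(c_1)h=0$, so that
\[
\PP(w)g_\eps^{-1}h=2\lambda\big(c_1(yh)+y(c_1h)-(c_1y)h\big)+O(\eps)=\lambda\ip zh\,c_1+\lambda\mu h+O(\eps).
\]
This gives the second formula.
\end{proof}

The following lemma takes the place of the invariance assumption of Olkin and Rubin. Its proof uses the method of Laha--Luk\'acs \cite{LahLuk60} for passing from regressions to differential equations.

\begin{lemma}\label{Lconst}
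If a positive pair satisfies \eqref{R}, then $M_1(c)$ and $M_2(c,c)$ do not depend on $c\in\J$.
\end{lemma}

\begin{proof}
Take a frame and $h\in\EE_{12}$ as in \eqref{curve}, and put
\[
\alpha=M_1(c_1),\qquad\alpha'=M_1(h),\qquad\kappa=M_2(c_1,c_1),\qquad\kappa'=M_2(c_1,h).
\]
Since $\J$ is connected, it is enough to prove that $\alpha'=\kappa'=0$.

\emph{Step 1: a limiting pair.} By Lemma \ref{Lmeans}(ii) we can choose $\theta$, depending on $\eps$, with $\Ex_\theta V=g_\eps e$. Let $(X_\eps,Y_\eps)$ have the law of $(g_\eps^{-1}X,g_\eps^{-1}Y)$ under $\mathsf P_\theta$, and let $V_\eps=X_\eps+Y_\eps$. Then $\Ex V_\eps=e$. By Lemma \ref{Lmeans}(i) with $b=g_\eps^{-1}c_i$, every moment of $\tr V_\eps$ is bounded uniformly in $\eps$. Hence, along a sequence $\eps\to0$, the pairs converge in law, with all moments, to a pair $(X_0,Y_0)$ of independent random variables in $\overline\V$. Put $V_0=X_0+Y_0$ and
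\[
\xi=\ip{c_1}{X_0},\quad\xi'=\ip h{X_0},\quad S=\ip{c_1}{V_0},\quad S'=\ip h{V_0},\quad W=\sqrt{\Delta_2(V_0)},
\]
and let $\eta=S-\xi$, $\eta'=S'-\xi'$.

For $b\in\EE$ we have $\ip b{g_\eps^{-1}X}=\ip{gb}U$, where $g=\PP(V^{1/2})g_\eps^{-1}\in G$ is a function of $V$. By \eqref{R} and \eqref{polar}, the conditional expectations given $V$ of $\ip{gc_1}U$, $\ip{gh}U$, $\ip{gc_1}U^2$ and $\ip{gc_1}U\ip{gh}U$ are
\[
M_1(gc_1),\qquad M_1(gh),\qquad M_2(gc_1,gc_1),\qquad M_2(gc_1,gh).
\]
We insert the formulas of Lemma \ref{Lroot} with $v=g_\eps^{-1}V$, integrate against a bounded continuous function of $v$ under $\mathsf P_\theta$, and pass to the limit. The result is
\begin{equation}\label{limit}
\begin{aligned}
\Ex(\xi|V_0)&=\alpha S,&\qquad\Ex(\xi'|V_0)&=\alpha S'+\alpha'W,\\
\Ex(\xi^2|V_0)&=\kappa S^2,&\qquad\Ex(\xi\xi'|V_0)&=\kappa SS'+\kappa'SW.
\end{aligned}
\end{equation}

By \eqref{delta} and \eqref{ratio}, the numbers $\Ex\ip c{X_\eps}$ and $\Ex\ip c{Y_\eps}$ are at least $\delta$ for all $c\in\J$. Thus $x=\Ex X_0$ and $y=\Ex Y_0$ belong to $\V$. The quadratic form $\Delta_2$ is nonnegative on $\overline\V$, so independence gives
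\[
\Ex W^2\geq\ip{c_1}x\ip{c_2}y+\ip{c_2}x\ip{c_1}y-\ip{x_{12}}{y_{12}}>0 .
\]
The last inequality follows from $\Delta_2(x)>0$ and $\Delta_2(y)>0$. Since $W^2\leq S\tr V_0$, we conclude that $SW>0$ with positive probability.

\emph{Step 2: two quantities tending to zero.} For the rest of the proof, $\mathsf P_\theta$ refers to the pair $(X_0,Y_0)$ and to $\theta\in\V$. By \eqref{delta}, the number $s=(\alpha-\kappa)/(\kappa-\alpha^2)$ is positive, and $1+1/s=\alpha(1-\alpha)/(\alpha-\kappa)$. The function $F_0=L_{V_0}^{-1/s}$ satisfies
\begin{equation}\label{Hess}
\partial_b\partial_{b'}F_0(\theta)=\frac{F_0(\theta)}s\Big[\Big(1+\frac1s\Big)\Ex_\theta\ip b{V_0}\,\Ex_\theta\ip{b'}{V_0}-\Ex_\theta\big(\ip b{V_0}\ip{b'}{V_0}\big)\Big].
\end{equation}
By \eqref{limit}, the identity $\Ex_\theta(\xi\eta)=\Ex_\theta\xi\,\Ex_\theta\eta$ becomes
\begin{equation}\label{second}
(\alpha-\kappa)\,\Ex_\theta S^2=\alpha(1-\alpha)(\Ex_\theta S)^2 .
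\end{equation}
This means that $\partial_{c_1}^2F_0=0$ on $\V$.

Let $\theta_t=e+tc_1$ for $t\geq0$. Then $F_0(\theta_t)=F_0(e)(1+\sigma t)$ with some $\sigma>0$. Under $\mathsf P_{\theta_t}$ the variable $S$ is therefore gamma distributed, with shape $s$ and scale $\sigma/(1+\sigma t)$. In particular, $\Ex_{\theta_t}S^k=O(t^{-k})$ as $t\to\infty$. By Jensen's inequality,
\[
\exp\big(\Ex_{\theta_t}\tr V_0\big)\leq\frac{L_{V_0}(tc_1)}{L_{V_0}(\theta_t)}\leq F_0(\theta_t)^s,
\]
so $\Ex_{\theta_t}\tr V_0=O(\ln t)$. Using $W^2\leq S\tr V_0$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{decay}
0<\Ex_{\theta_t}W=O\Big(\sqrt{\tfrac{\ln t}t}\Big),\qquad
0<F_0(\theta_t)\,\Ex_{\theta_t}(SW)=O\Big(\sqrt{\tfrac{\ln t}t}\Big).
\end{equation}

\emph{Step 3: conclusion.} By independence, $\Cov_\theta(\xi,S')=\Cov_\theta(\xi,\xi')=\Cov_\theta(S,\xi')$. In view of \eqref{limit}, this gives $\alpha'\Cov_\theta(S,W)=0$. The derivative of $\Ex_{\theta_t}W$ with respect to $t$ is $-\Cov_{\theta_t}(S,W)$. Hence $\alpha'\Ex_{\theta_t}W$ is constant, and \eqref{decay} forces $\alpha'=0$.

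Next, $\xi\eta'+\xi'\eta=\xi S'+\xi'S-2\xi\xi'$. We take expectations, using independence on the left and \eqref{limit} on both sides, and get
\[
\alpha(1-\alpha)\,\Ex_\theta S\,\Ex_\theta S'=(\alpha-\kappa)\,\Ex_\theta(SS')-\kappa'\,\Ex_\theta(SW).
\]
By \eqref{Hess}, this is
\[
\partial_{c_1}\partial_hF_0(\theta)=-\frac{\kappa'}{s(\alpha-\kappa)}F_0(\theta)\,\Ex_\theta(SW).
\]
The left hand side is constant along $\theta_t$, because $\partial_{c_1}^2F_0=0$ on $\V$. Thus \eqref{decay} forces $\kappa'=0$.
\end{proof}

\begin{thm}\label{Tgeneral}
For a positive pair $(X,Y)$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\R\subset\I(X,Y)$.
\item The equations \eqref{R} hold.
\item There are $p,q>0$ and $F\in\M$, positive on $\overline\V$, such that $L_X=F^{-p}$ and $L_Y=F^{-q}$ on $\overline\V$.
\end{enumerate}
In this case $\ip cU$ has the beta law with parameters $p$ and $q$ for every $c\in\J$.
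\end{thm}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). By Lemma \ref{Lconst} and \eqref{ratio}, there are constants $\alpha$ and $\kappa$ such that
\[
\Ex(X|V)=\alpha V,\qquad\Ex\big(\ip cX^2\,\big\vert\,V\big)=\kappa\ip cV^2\qquad(c\in\J).
\]
The first equation gives $\nabla\ln L_X=\alpha\nabla\ln L_V$ on $\V$. Hence $L_X=L_V^\alpha$ and $L_Y=L_V^{1-\alpha}$. Put $s=(\alpha-\kappa)/(\kappa-\alpha^2)$ and $F=L_V^{-1/s}$. The computation \eqref{Hess}--\eqref{second} now applies to $(X,Y)$ and to every $c\in\J$, and it gives $\partial_c^2F=0$. By Lemma \ref{Lminors}, statement (iii) holds with $p=\alpha s$ and $q=(1-\alpha)s$.

Assume (iii), and let $c\in\J$ and $\theta\in\V$. By Lemma \ref{Lminors} we have $F(\theta+tc)=F(\theta)(1+\sigma t)$, and $\sigma>0$ because $\ip cX>0$. So under $\mathsf P_\theta$ the variables $\ip cX$ and $\ip cY$ are independent and gamma distributed, with shapes $p,q$ and the same scale. Thus $R_c=\ip cX/\ip cV$ has the beta law with parameters $p,q$ under every $\mathsf P_\theta$. By the uniqueness of Laplace transforms, this is also the conditional law of $R_c$ given $V=v$, for almost every $v$. Using a countable dense subset of $\J$ and continuity, we can choose the exceptional null set independently of $c$. Finally, given $V=v$, we have $\ip cU=R_{c'}$, where $c'\in\J$ is proportional to $\PP(v^{-1/2})c$. This proves (i) and the last assertion.
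\end{proof}

\subsection{Solutions that are not Wishart}

We begin with the simplest such solution.

\begin{ex}\label{Emix}
Let $0<\lambda<1$ and $p,q>p_0$. Let $X$ and $Y$ be independent, with laws $\nu_p$ and $\nu_q$, where
\[
\nu_p=(1-\lambda)^p\sum_{i=0}^\infty\frac{\Gamma(p+i)}{\Gamma(p)\,i!}\,\lambda^i\,\gamma_{p+i,e}.
\]
Then Theorem \ref{Tgeneral}(iii) holds with $F(\theta)=(\det(e+\theta)-\lambda)/(1-\lambda)$. Comparing the terms of degrees $r$, $r-1$ and $0$, we see that $F$ is not a power of any $D_b$. So these laws are not Wishart. Their densities are real analytic on $\V$, and the law of $U$ is $K$-invariant. Hence neither smoothness nor the invariance assumption of \cite{OlkRub62,CasLet96} makes the directions of rank one sufficient.
\end{ex}

To obtain many more solutions, we alternate this mixing of the shape parameter with the transitions of Lemma \ref{Lkernel}. We write $b\succ b'$ if $b-b'\in\V$.

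\begin{thm}\label{Texamples}
Let $b_0\succ b_1\succ\dots\succ b_\ell\succ0$ and $\lambda_1,\dots,\lambda_\ell\geq0$, and put
\begin{equation}\label{family}
F=D_{b_0}+\sum_{j=1}^\ell\lambda_j\big(D_{b_0}-D_{b_j}\big).
\end{equation}
\begin{enumerate}[(i)]
\item We have $F\in\M$. For every $p>p_0$, the function $F^{-p}$ is the Laplace transform of a strictly positive probability density on $\V$.
\item If some $\lambda_j$ is positive, this density is not a Wishart density.
\item For every $b_0\in\V$, the chain can be chosen so that $\ell=N$ and $D_{b_0},\dots,D_{b_N}$ is a basis of $\M$. The polynomials \eqref{family} then fill a set with nonempty interior in $\{F\in\M\,\vert\,F(0)=1\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Each $D_b$ is a multiple of a translate of $\det$, so $F\in\M$, and clearly $F(0)=1$. Call a polynomial \emph{admissible} if it is positive on $\overline\V$ and, for every $p>p_0$, its power $-p$ is the Laplace transform of a strictly positive integrable function on $\V$. We show by induction on $\ell$ that
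\[
F=\lambda_0D_{b_0}-\sum_{j=1}^\ell\lambda_jD_{b_j}
\]
is admissible whenever $\lambda_0>\lambda_1+\dots+\lambda_\ell$. For $\ell=0$ the function is a multiple of a Wishart density. For $\ell\geq1$, the polynomial
\[
\widetilde F=\lambda_0D_{b_0-b_\ell}-\sum_{j=1}^{\ell-1}\lambda_jD_{b_j-b_\ell}
\]
is admissible by the induction hypothesis. In particular, $\widetilde F\geq\widetilde F(0)>\lambda_\ell$ on $\overline\V$. Therefore
\[
\big(\widetilde F-\lambda_\ell\big)^{-p}=\sum_{i=0}^\infty\frac{\Gamma(p+i)}{\Gamma(p)\,i!}\,\lambda_\ell^i\,\widetilde F^{-p-i}
\]
is the Laplace transform of a strictly positive integrable function $f$. By Lemma \ref{Lkernel}, the strictly positive function $x\mapsto\int_\V f(y)k_{p,b_\ell}(y,x)\,dy$ has the Laplace transform
\[
\Big[D_{b_\ell}(\theta)\Big(\widetilde F\big((\theta^{-1}+b_\ell)^{-1}\big)-\lambda_\ell\Big)\Big]^{-p}\qquad(\theta\in\V).
\]
The first identity in \eqref{Hua} gives $D_b(\theta)\,D_{b'}\big((\theta^{-1}+b)^{-1}\big)=D_{b+b'}(\theta)$. So the expression in square brackets equals $F(\theta)$. It is at least $\widetilde F(0)-\lambda_\ell>0$, and letting $\theta\to0$ shows that the function is integrable. Thus $F$ is admissible.

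(ii) Suppose that $F^{-p}=D_b^{-p'}$. Restriction to the ray through $c_1$ gives $p=p'$, and so $F=D_b$. We have $\nabla D_b(0)=b$ and $\partial_{c_1}\partial_{c_2}D_b(0)=\Delta_2(b)$. Hence the number
\[
\Delta_2\big(\nabla F(0)\big)-\partial_{c_1}\partial_{c_2}F(0)
\]
vanishes. On the other hand, put $y_j=b_0-b_j\in\V$ and $y=\sum\lambda_jy_j$. Since $\Delta_2$ is a quadratic form, \eqref{family} shows that the same number equals
\[
\Delta_2(b_0+y)-\Delta_2(b_0)-\sum_j\lambda_j\big(\Delta_2(b_0)-\Delta_2(b_0-y_j)\big)=\Delta_2(y)+\sum_j\lambda_j\Delta_2(y_j).
\]
This is positive if some $\lambda_j$ is positive.

(iii) Let $O\subset\V$ be open and nonempty. The map $a\mapsto\det(a+\cdot)$ is polynomial, so the span of $\{D_b\,\vert\,b\in O\}$ is the span of all translates of $\det$. This space is $G$-invariant and contains the nonzero elements $\partial_e^{r-k}\det$ of $\M_k$ for $0\leq k\leq r$. By irreducibility it equals $\M$. Thus, as long as $D_{b_0},\dots,D_{b_j}$ do not span $\M$, there is $b_{j+1}$ with $b_j\succ b_{j+1}\succ0$ such that $D_{b_{j+1}}$ lies outside their span.
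\end{proof}

\subsection{Regularity of the solutions}

In this subsection $X$ has a strictly positive density $f_X$ on $\V$, and $L_X=F^{-p}$ on $\overline\V$, where $p>0$ and $F\in\M$ is positive on $\overline\V$.

\begin{lemma}\label{Lnormal}
There are $C_0>0$, $a\in\EE$ and $Q\in\M_2\oplus\dots\oplus\M_r$, depending only on $F$, such that
\begin{equation}\label{normal}
F(\theta-a)=C_0\det(\theta)\big(1-Q(\theta^{-1})\big)\qquad(\theta\in\V).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $F$ has degree $r$. Fix a frame and put $\phi_j(\tau)=F(\tau e_j)$, where $e_0=0$. For $j<r$, Lemma \ref{Lminors} gives $F(\tau e_j+tc_{j+1})=\phi_j(\tau)+t\chi_j(\tau)$ with a polynomial $\chi_j$, which is positive for $\tau\geq0$. When the law of $X$ is weighted by $\exp(-\tau\ip{e_j}X)$ and normalized, $\ip{c_{j+1}}X$ becomes gamma distributed with shape $p$ and scale $\chi_j(\tau)/\phi_j(\tau)$. Consequently
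\[
\Ex\exp\Big(-\tau\ip{e_j}X+\frac{\phi_j(\tau)}{2\chi_j(\tau)}\ip{c_{j+1}}X\Big)=2^pL_X(\tau e_j)\leq2^p\qquad(\tau\geq0).
\]
Suppose that $\deg\chi_j<\deg\phi_j$. Then $\phi_j(\tau)/(2\chi_j(\tau))\geq\eps\tau$ for some $\eps>0$ and all large $\tau$. Letting $\tau\to\infty$, we get $\eps\ip{c_{j+1}}X\leq\ip{e_j}X$ almost surely, which contradicts $f_X>0$. Hence $\phi_{j+1}=\phi_j+\tau\chi_j$ has larger degree than $\phi_j$. It follows that the component of $F$ in $\M_r$ is $C_0\det$ with $C_0>0$.

By \eqref{inversion}, the component of $F$ in $\M_{r-1}$ is $C_0\det(\theta)\ip a{\theta^{-1}}=C_0\,\partial_a\det(\theta)$ for some $a\in\EE$. The polynomial $F(\cdot-a)$ belongs to $\M$ and has no term of degree $r-1$. Another application of \eqref{inversion} gives \eqref{normal}.
\end{proof}

For $t>p_0$ and $1\leq k\leq r$ we put
\[
[t]_k=\prod_{i=0}^{k-1}\Big(t-\frac{id}2\Big),\qquad A_k(t)=\frac t{[t]_k}.
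\]
The function $A_k$ is positive, and it is strictly decreasing if $k\geq2$.

\begin{thm}\label{Tregular}
Let $X$, $F$ and $p$ be as above, and let $a$ and $Q$ be given by Lemma \ref{Lnormal}. Then $p>p_0$ and, almost everywhere on $\V$,
\[
f_X(x)=C\exp(-\ip ax)\det(x)^{p-n/r}\,\Phi_p(x),
\]
where $C>0$ and $\Phi_p$ is an entire function. If $Q=0$, then $\Phi_p=1$. If $Q\neq0$ and $Q_k\in\M_k$ is its nonzero homogeneous term of lowest degree, then
\begin{equation}\label{expansion}
\Phi_p(x)=1+A_k(p)Q_k(x)+O\big(\|x\|^{k+1}\big)\qquad(x\to0).
\end{equation}
\end{thm}

\begin{proof}
Put $f(x)=C_0^p\exp(\ip ax)f_X(x)$ and $H=(1-Q)^{-p}$. If $T$ is large, then by \eqref{normal} the Laplace transform of $f$ on $Te+\V$ is $\det(\theta)^{-p}H(\theta^{-1})$.

The function $H$ is holomorphic near $0$. Write its Taylor series as $\sum H_\m$ with $H_\m\in\mathscr P_\m$. By Cauchy's estimates, its homogeneous part of degree $l$ has Fischer norm at most $C_1^l\sqrt{l!}$. By orthogonality, the same bound holds for each $H_\m$ with $|\m|=l$. A homogeneous polynomial $P$ of degree $l$ satisfies $|P(z)|\leq\|P\|_F\|z\|^l/\sqrt{l!}$, so $|H_\m(z)|\leq(C_1\|z\|)^{|\m|}$ for all complex $z$. For $\nu>p_0$ and $\rho=\min(1,\nu-p_0)$ we also have
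\[
(\nu)_\m\geq\rho^{|\m|}m_1!\cdots m_r!\geq(\rho/r)^{|\m|}\,|\m|!\,.
\]
Therefore
\[
\Psi_\nu=\sum_\m\frac{H_\m}{(\nu)_\m}
\]
is an entire function, and the sum of the absolute values of its terms is at most $\exp(C_2\|z\|)$. For large $T$ we may thus apply \eqref{Lap} term by term, and obtain
\begin{equation}\label{Borel}
\int_\V\exp(-\ip\theta x)\det(x)^{\nu-n/r}\Psi_\nu(x)\,dx=\Gamma_\V(\nu)\det(\theta)^{-\nu}H(\theta^{-1})\qquad(\theta\in Te+\V).
\end{equation}
Once we know that $p>p_0$, the theorem follows from the uniqueness of Laplace transforms, with $\Phi_p=\Psi_p$. Indeed, $H=1$ if $Q=0$, and otherwise $H=1+pQ_k+O(\|x\|^{k+1})$.

To prove $p>p_0$, take an integer $j>p_0$ and use \eqref{Borel} with $\nu=p+j$. Comparing Laplace transforms, we see that $f$ is, as a distribution, a constant multiple of $\det(\partial)^j\big(\det^{\nu-n/r}\Psi_\nu\,\mathbf 1_\V\big)$. Hence $f=\det^\omega\Psi$ almost everywhere on $\V$, with $\omega\in\mathbb R$ and a nonzero entire function $\Psi$. Increasing $\omega$ if necessary, we may assume that $\Psi$ is not divisible by $\det$.

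The boundary points of $\V$ of rank $r-1$ form a smooth real hypersurface, invariant under dilations, on which the irreducible polynomial $\det$ vanishes to first order. If $\Psi$ vanished on it, then every homogeneous term of $\Psi$ would be divisible by $\det$, and so would $\Psi$. Thus $\Psi$ is nonzero at one of these points. Since $f$ is integrable near that point, we have $\omega>-1$.

Let $P$ be the nonzero homogeneous term of $\Psi$ of lowest degree, and let $l$ be its degree. As $t\to\infty$, the measures $t^{r\omega+l}f(x/t)\,dx$ converge vaguely on $\overline\V$ to the nonzero measure $\det(x)^\omega P(x)\,dx$. On the other hand, the Laplace transforms of the measures $t^{rp-n}f(x/t)\,dx$ converge to $\det^{-p}$ on $\V$. By the continuity theorem, these measures converge vaguely to a nonzero measure with Laplace transform $\det^{-p}$. The two families differ by a power of $t$, so they coincide. Thus $\det^{-p}$ is the Laplace transform of an absolutely continuous positive measure, and Gindikin's theorem gives $p>p_0$.
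\end{proof}

\section{The main result}

We need one more lemma. It says that every direction of rank at least two detects the first correction term in \eqref{expansion}. Let $p,q>p_0$, and let $Z$ have the beta law on $\mathscr D$, with density proportional to $\det(u)^{p-n/r}\det(e-u)^{q-n/r}$. Given a Jordan frame, put
\[
J_k(u)=A_k(p)\Delta_k(u)+A_k(q)\Delta_k(e-u).
\]

\begin{lemma}\label{Lbeta}
Let $b\in\EE\setminus\R$ and $2\leq k\leq r$. Then there is a Jordan frame for which $\Ex\big(J_k(Z)\,\vert\,\ip bZ\big)$ is not almost surely constant.
\end{lemma}

\begin{proof}
We first record two identities, valid for every frame. Let $X'\sim\gamma_{p,e}$ and $Y'\sim\gamma_{q,e}$ be independent, and write $V'=X'+Y'=te$ with $t$ in the triangular group of the frame. By a change of variables, $t^{-1}X'$ is independent of $V'$ and has the law of $Z$. We may therefore take $Z=t^{-1}X'$. We use three standard properties of the Cholesky and Bartlett decompositions, see \cite[Section VI.3 and the proof of Theorem VII.1.1]{FarKor94}. For $j\leq k$,
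\begin{itemize}
\item $\Delta_j(X')=\Delta_j(V')\Delta_j(Z)$;
\item $\pi_jZ$ is a function of $(\pi_jX',\pi_jY')$;
\item $\Delta_k(X')/\Delta_j(X')$ is independent of $\pi_jX'$.
\end{itemize}
By \eqref{Lap} we have $\Ex\Delta_j(X')=[p]_j$ and $\Ex\Delta_j(V')=[p+q]_j$. Hence $\Ex\Delta_j(Z)=[p]_j/[p+q]_j$ and, for bounded measurable $\phi$,
\begin{align*}
[p+q]_k\,\Ex\big(\Delta_k(Z)\phi(\pi_jZ)\big)&=\Ex\big(\Delta_k(X')\phi(\pi_jZ)\big)=\frac{[p]_k}{[p]_j}\,\Ex\big(\Delta_j(X')\phi(\pi_jZ)\big)\\
&=\frac{[p]_k}{[p]_j}\,[p+q]_j\,\Ex\big(\Delta_j(Z)\phi(\pi_jZ)\big).
\end{align*}
The same holds for $e-Z$, with $p$ and $q$ interchanged. Thus
\begin{equation}\label{mart}
\Ex J_k(Z)=A_k(p+q),\qquad
\Ex\big(J_k(Z)\,\big\vert\,\pi_jZ\big)=\frac{A_k(p+q)}{A_j(p+q)}\,J_j(Z)\qquad(j\leq k).
\end{equation}

Now choose a frame with $b=\sum\lambda_ic_i$. The minimum of $\ip bu$ on $\overline{\mathscr D}$ is attained exactly on the set
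\[
B=\big\{u\in\overline{\mathscr D}\,\big\vert\,\ip{c_i}u=0\text{ if }\lambda_i>0,\ \ \ip{c_i}{e-u}=0\text{ if }\lambda_i<0\big\}.
\]
The event that $\ip bZ$ is within $\eps$ of this minimum has positive probability. By compactness, it confines $Z$ to any given neighbourhood of $B$ when $\eps$ is small. So if a continuous function $J$ equals a constant on $B$, then $\Ex(J(Z)\,\vert\,\ip bZ)$ cannot be almost surely equal to a different constant.

Suppose first that $b$ has eigenvalues of both signs, and order the frame so that $\lambda_1>0>\lambda_2$. On $B$ we have $\Delta_k(u)=\Delta_k(e-u)=0$, since $k\geq2$. Thus $J_k=0$ on $B$, while $\Ex J_k(Z)>0$. This proves the lemma in this case.

Otherwise, after replacing $b$ by $-b$ if necessary, we may assume that $\lambda_1,\dots,\lambda_j$ are positive and the other eigenvalues vanish, where $j\geq2$. Let $l=\min(j,k)$. Suppose that $\Ex(J_k(Z)\,\vert\,\ip bZ)$ is constant. Since $\ip bZ$ is a function of $\pi_jZ$, formula \eqref{mart} gives
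\[
\Ex\big(J_l(Z)\,\big\vert\,\ip bZ\big)=A_l(p+q).
\]
On $B$, however, $\pi_lu=0$, and hence $J_l=A_l(q)$. As $l\geq2$, we have $A_l(q)>A_l(p+q)$, which is a contradiction.
\end{proof}

\begin{thm}\label{Tmain}
Let $\V$ be an irreducible symmetric cone of rank $r\geq2$.
\begin{enumerate}[(i)]
\item Let $X$ and $Y$ be independent, with strictly positive measurable densities on $\V$. Assume that $\ip cU$ is independent of $V$ for every primitive idempotent $c$, or only that \eqref{R} holds. Then
\[
\text{either}\quad\I(X,Y)=\R\quad\text{or}\quad\I(X,Y)=\EE .
\]
The second case occurs if and only if $X\sim\gamma_{p,a}$ and $Y\sim\gamma_{q,a}$ for some $a\in\V$ and $p,q>p_0$.
\item For all $p,q>p_0$ there is a family of positive pairs with distinct laws, indexed by $[0,+\infty[^N\setminus\{0\}$, with the following properties. Neither $X$ nor $Y$ is Wishart, $\I(X,Y)=\R$, and $\ip cU$ has the beta law with parameters $p,q$ for every $c\in\J$.
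\end{enumerate}
\end{thm}

\begin{proof}
(i) By Theorem \ref{Tgeneral} we have $\R\subset\I(X,Y)$, $L_X=F^{-p}$ and $L_Y=F^{-q}$ with $F\in\M$. Theorem \ref{Tregular} applies to both variables, with the same $a$ and $Q$. In particular, $p,q>p_0$. If $Q=0$, then $\Phi_p=\Phi_q=1$, and integrability of $f_X$ forces $a\in\V$. In this case $X\sim\gamma_{p,a}$, $Y\sim\gamma_{q,a}$ and $\I(X,Y)=\EE$.

It remains to prove that $Q\neq0$ implies $\I(X,Y)=\R$. Let $Q_k$, $k\geq2$, be the nonzero homogeneous term of $Q$ of lowest degree, and suppose that $b\in\I(X,Y)\setminus\R$. Take a bounded continuous $\phi\colon\mathbb R\to\mathbb R$ with $\Ex\phi(\ip bU)=0$. By \eqref{joint} and Theorem \ref{Tregular}, the conditional law of $U$ given $V=w^2$ has a density proportional to $\Phi_p(\PP(w)u)\,\Phi_q(\PP(w)(e-u))$ with respect to the law of $Z$. Hence
\begin{equation}\label{test}
\Ex\Big[\phi(\ip bZ)\,\Phi_p\big(\PP(w)Z\big)\,\Phi_q\big(\PP(w)(e-Z)\big)\Big]=0
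\end{equation}
for almost every $w\in\V$. By continuity it holds for all $w\in\overline\V$.

The polynomial $Q_k$ is homogeneous of degree $k$ and affine along every primitive idempotent. Therefore, for every frame,
\begin{equation}\label{multi}
Q_k\Big(\sum_i t_ic_i\Big)=\sum_{|I|=k}Q_k\Big(\sum_{i\in I}c_i\Big)\prod_{i\in I}t_i .
\end{equation}
Applying this to the spectral decomposition of $\pi_ku$ in $\pi_k\EE$, we get $Q_k(\pi_ku)=Q_k(e_k)\Delta_k(u)$. Now put $w=\sqrt t\,e_k$ in \eqref{test}, so that $\PP(w)=t\pi_k$. By \eqref{expansion}, the coefficients of $t^0$ and $t^k$ give
\[
\Ex\phi(\ip bZ)=0,\qquad Q_k(e_k)\,\Ex\big(\phi(\ip bZ)J_k(Z)\big)=0
\]
for every frame. By \eqref{multi}, the real analytic function $g\mapsto Q_k(ge_k)$ does not vanish identically on the connected group $K$. So the frames with $Q_k(e_k)\neq0$ are dense, and by continuity
\[
\Cov\big(\phi(\ip bZ),J_k(Z)\big)=0
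\]
for every frame. Adding a constant to $\phi$ does not change the covariance, so this holds for all bounded continuous $\phi$. This contradicts Lemma \ref{Lbeta}.

(ii) Choose a chain as in Theorem \ref{Texamples}(iii). For $(\lambda_1,\dots,\lambda_N)\neq0$, let $X$ and $Y$ be independent with Laplace transforms $F^{-p}$ and $F^{-q}$, where $F$ is given by \eqref{family}. The assertions follow from Theorems \ref{Tgeneral} and \ref{Texamples} and from part (i).
\end{proof}

The number $N$ of parameters in part (ii) is the largest possible, in the sense that by Theorem \ref{Tgeneral} every such pair is given by a point of the $N$-dimensional affine space $\{F\in\M\,\vert\,F(0)=1\}$. Part (i) needs only the moment conditions \eqref{R}, and so it yields a characterization by finitely many scalar statistics. We state it for real matrices.

\begin{cor}
Let $X$ and $Y$ be independent random real symmetric $r\times r$ matrices, $r\geq2$, with values in the positive definite cone and strictly positive densities there. Let $z_i$, $1\leq i\leq\binom{r+3}4$, be unit vectors such that no nonzero quartic form on $\mathbb R^r$ vanishes at all of them. Let $b$ be a symmetric matrix of rank at least two. If each of the variables $z_i^TUz_i$ and $\tr(bU)$ is, separately, independent of $V$, then $X$ and $Y$ have Wishart laws with a common scale parameter. Without the condition on $\tr(bU)$ the conclusion fails, even if all vectors $z$ are used.
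\end{cor}

\begin{proof}
For almost every $v$, the quartic forms
\[
\|z\|^2\big(\Ex(z^TUz\,\vert\,V=v)-\Ex(z^TUz)\big)\quad\text{and}\quad
\Ex\big((z^TUz)^2\,\big\vert\,V=v\big)-\Ex(z^TUz)^2
\]
vanish at every $z_i$, hence identically. Thus \eqref{R} holds, and Theorem \ref{Tmain} gives both assertions.
\end{proof}

\begin{rem}
The additional statistic can be a single off-diagonal entry of $U$, or its trace. The trace alone is not sufficient either. For independent Riesz variables with a common scale, the Cholesky quotient is independent of $V$ (see \cite{HLZ08,Kol16}), and it has the same trace $\ip{V^{-1}}X$ as $U$.
\end{rem}

\begin{rem}
Two questions are not settled here. First, we have shown that for $p>p_0$ the set of polynomials $F\in\M$ with $F(0)=1$ that give a strictly positive density has nonempty interior, but we have not described this set exactly. Second, we do not know whether a single statistic $\ip bU$, with $b\notin\R\cup\mathbb Re$, can characterize the Wishart law by itself.
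\end{rem}

\end{document}
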